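\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,array,cite,url}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\dv}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\win}{\operatorname{win}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{Three Single-User Codes Suffice\\ For a State-Dependent MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zaidi, Piantanida and Shamai determined the capacity region of the discrete memoryless multiaccess channel in which one encoder has a common message and strictly causal state information, while the other has the common message, an individual message and non-causal state information. Their coding schemes decode either all blocks jointly or the blocks in reverse order. We give a short, self-contained proof of their theorem, converse included. The main step is to erase a fraction of the state description and move it into the Gel'fand-Pinsker variable, which leaves the sum-rate bound unchanged. After this step, every rate pair in the region is approached by a channel code, a Wyner-Ziv code and a Gel'fand-Pinsker code that are decoded one at a time. A single elementary lemma analyzes all three. The proof also shows that forward decoding with unique recovery of the state description is optimal, and it gives smaller bounds on the auxiliary alphabets.
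\end{abstract}

\section{Introduction}\label{secI}

Knowing past channel states does not raise the capacity of a single-user memoryless channel, but it can enlarge the capacity region of a multiaccess channel (MAC). Lapidoth and Steinberg \cite{LS10} show this with a block-Markov scheme in which the encoders send a Wyner-Ziv description \cite{WZ76} of the states of the previous block. Li, Simeone and Yener \cite{LSY10} obtain further gains, for independent states, with ideas from noisy network coding \cite{LKEC11}. In \cite{SSV08}, Somekh-Baruch, Shamai and Verd\'u solve a MAC with degraded message sets in which the encoder that has both messages knows the states non-causally and the other encoder does not know them. Zaidi, Piantanida and Shamai \cite{ZPS12a,ZPS12b} reveal the past states to the second encoder and determine the resulting capacity region. They give two achievability proofs, the only ones that we know of. The first repeats the messages in every block and decodes all blocks at once, without recovering the compression indices. The second uses Wyner-Ziv binning, backward decoding, a joint search over the indices of all layers, and Fourier-Motzkin elimination. A variant of it recovers the compression indices and is shown to be optimal by going back to the converse. In \cite{ZPS12b} it is suggested that the backward order is needed for the Wyner-Ziv scheme to be optimal.

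In this paper, we prove the discrete memoryless capacity theorem \cite[Theorem~1]{ZPS12a} without joint, non-unique or backward decoding, and without Fourier-Motzkin elimination. Those tools allow a state description that is too long to fit in the codeword of the second encoder. We observe that such a description is never needed: it can be thinned until it fits, and what is removed can be absorbed by the Gel'fand-Pinsker variable \cite{GP80} at no cost to the target rate pair. Three single-user coding problems remain. Theorems~2 and~3 of \cite{ZPS12a} follow from the same argument, in stronger forms. We do not treat the Gaussian model of \cite{ZPS12b}.

Several ingredients are borrowed. Random erasure of a compression variable is a known device for the relay channel \cite{EMZ06,DS08}; see also \cite{WX13} on successive versus joint decoding there. Our addition is to move the erased part into the other auxiliary variable. The decoding schedule is that of compress-and-forward \cite{CG79}. Lemma~\ref{lem:race} is a weak finite form of the Poisson matching lemma of Li and Anantharam \cite{LA21}, which builds on \cite{LE18}. Our three layers are their channel, Wyner-Ziv and Gel'fand-Pinsker codes, and Liu and Li \cite{LL24} chain such codes in acyclic networks. The converse is the Gel'fand-Pinsker argument in telescoping form \cite{K11}, and the alphabet bounds use the usual support argument. All of these steps are proved below. Beyond the basic properties of entropy, we use only Fano's inequality, the weak law of large numbers, and the fact that a bounded linear program has an optimal vertex.

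\section{System Model and Definitions}\label{secII}

The channel $W_{Y|X_1,X_2,S}$ is memoryless and has no feedback. The states $S_1,S_2,\hdots$ are i.i.d. with law $Q_S$ and are not revealed to the decoder. The common message $W_c$ and the individual message $W_1$ are uniform on $[M_c]$ and $[M_1]$, where $[M]=\{1,\hdots,M\}$. They are independent of each other and of the states. Logarithms are to base $2$.

\begin{definition}\label{def:code}
An $(M_c,M_1,n,\epsilon)$ code is specified by two encoders,
\begin{align*}
X_1^n&=\phi_1(W_c,W_1,S^n),\\
X_{2,t}&=\phi_{2,t}(W_c,S^{t-1}),\qquad t\in[n],
\end{align*}
and a decoder $\psi$ with $\Pr\{\psi(Y^n)\neq(W_c,W_1)\}\leq\epsilon$.
\end{definition}

We call $(R_c,R_1)\in\mathbb R_+^2$ achievable if, for each $\epsilon>0$, some such code has $M_c\geq2^{nR_c}$ and $M_1\geq2^{nR_1}$. The achievable pairs and their limits form the capacity region.

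\section{Discrete Memoryless Case}\label{secIII}

The alphabets $\mc S,\mc X_1,\mc X_2,\mc Y$ are finite. Remark~\ref{rem:countable} extends the results to countable $\mc Y$.

\subsection{Capacity Region}

Let $\mc P$ be the set of laws of $(S,U,V,X_1,X_2,Y)$, with $U$ and $V$ finitely valued, that factor as
\begin{equation*}
Q_S\,P_{X_2}\,P_{V|S,X_2}\,P_{U,X_1|S,V,X_2}\,W_{Y|X_1,X_2,S}.
\end{equation*}
In other words, $S\sim Q_S$ is independent of $X_2$, and the law of $Y$ given all the other variables is that of the channel. Let $\mc C$ consist of the pairs $(R_c,R_1)\in\mathbb R_+^2$ for which some law in $\mc P$ satisfies
\begin{equation}\label{eq:region}
\begin{aligned}
R_1&\leq I(U;Y|V,X_2)-I(U;S|V,X_2),\\
R_c+R_1&\leq I(U,V,X_2;Y)-I(U,V,X_2;S).
\end{aligned}
\end{equation}
We attach three numbers to each law:
\begin{align*}
\alpha&=I(X_2;Y),\\
\beta&=I(V;S|X_2)-I(V;Y|X_2),\\
\gamma&=I(U;Y|V,X_2)-I(U;S|V,X_2).
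\end{align*}
By the chain rule and $I(X_2;S)=0$, \eqref{eq:region} reads
\begin{equation}\label{eq:abc}
R_1\leq\gamma,\qquad R_c+R_1\leq\alpha-\beta+\gamma.
\end{equation}

The first part of the next proposition is the key to achievability. The second part provides the closedness that the converse needs.

\begin{proposition}\label{prop}
\begin{itemize}
\item[1.] Every $(R_c,R_1)\in\mc C$ satisfies \eqref{eq:abc} for a law in $\mc P$ such that either $V$ is constant, or $0<\beta\leq\alpha-R_c$.
\item[2.] Let $d=|\mc S||\mc X_1|$. Any law in $\mc P$ can be replaced by one with $|\mc V|\leq d+1$ and $|\mc U|\leq d$, without changing $\alpha$ or $\beta$ and without decreasing $\gamma$. Consequently, $\mc C$ is closed.
\end{itemize}
\end{proposition}

\textbf{Proof:} 1. Start from a law that satisfies \eqref{eq:abc}. Using a coin independent of everything else, let $V_\theta$ equal $V$ with probability $\theta$ and a new erasure symbol otherwise. Replace $(U,V)$ by $((U,V),V_\theta)$. The new law is in $\mc P$ and has the same $\alpha$. It also has the same sum-rate bound in \eqref{eq:region}, because the new pair is equivalent to the old pair together with the coin. Since $\beta$ becomes $\theta\beta$, it follows that $\gamma$ becomes
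\begin{equation*}
\gamma_\theta=\gamma-(1-\theta)\beta.
\end{equation*}
Take the least $\theta\in[0,1]$ with $\gamma_\theta\geq R_1$; it exists because $\gamma_1=\gamma$. If $\theta=0$, then $V_\theta$ is constant. Otherwise $\gamma_0<R_1=\gamma_\theta$. Then $\theta\beta>0$, and the sum-rate bound becomes $R_c\leq\alpha-\theta\beta$.

2. A nonempty bounded set of nonnegative vectors defined by $r$ linear equations is a polytope whose vertices have at most $r$ nonzero entries. An affine function attains its maximum at one of them.

For each $x_2$, vary the nonzero weights $P(v|x_2)$ while holding $P(s,u,x_1|v,x_2)$ fixed. Impose the $d$ linear equations that preserve $P(s,x_1|x_2)$; they force the weights to sum to one. The law of $(S,X_1,X_2,Y)$ is unchanged, so we stay in $\mc P$ and keep $\alpha$. Moreover, $\beta$ and $\gamma$ are affine in the weights, since each of their terms averages quantities that stay fixed, such as $D(P_{Y|v,x_2}\|P_{Y|x_2})$. Add one equation to preserve $\beta$, and maximize $\gamma$. At most $d+1$ weights remain nonzero.

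Next, for each $(v,x_2)$, vary the nonzero weights $P(u|v,x_2)$ while holding $P(s,x_1|u,v,x_2)$ fixed and preserving $P(s,x_1|v,x_2)$. This keeps the law of $(S,V,X_1,X_2,Y)$, and $\gamma$ is again affine. Maximizing it leaves at most $d$ nonzero weights. Finally, relabel $V$ separately for each $x_2$, and $U$ separately for each $(v,x_2)$, which does not affect $\alpha,\beta,\gamma$. The laws in $\mc P$ on these fixed alphabets form a compact set on which $\alpha,\beta,\gamma$ are continuous. Hence $\mc C$ is closed. \qed

\begin{theorem}[Zaidi, Piantanida and Shamai]\label{thm:main}
The discrete memoryless MAC of Section~\ref{secII} has capacity region $\mc C$.
\end{theorem}

\begin{remark}
The three numbers are the rates of three single-user codes. The input $X_2$ is a channel codeword that carries $\alpha$ bits per symbol. Of these, $\beta$ bits are spent on the Wyner-Ziv index of the previous block's $V$. Once $X_2$ and $V$ are known, $U$ is a Gel'fand-Pinsker codeword that carries $\gamma$ bits of either message. Part~1 of Proposition~\ref{prop} ensures that the index fits.
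\end{remark}

All three codes use one selection rule. Give each element $z$ of a finite set an independent exponential variable $E_z$ of mean one, called its \emph{clock}. For a probability mass function (pmf) $p$ on the set, let $\win(p)$ be the $z$ that minimizes $E_z/p(z)$, with $E_z/0=\infty$. Ties have probability zero.

\begin{lemma}[cf. \cite{LA21}]\label{lem:race}
The law of $\win(p)$ is $p$. If $q$ is another pmf and $p(z),q(z)>0$, then
\begin{equation*}
\Pr\{\win(q)\neq z\mid\win(p)=z\}\leq p(z)/q(z).
\end{equation*}
\end{lemma}

\textbf{Proof:} Put $\tau=E_z/p(z)$. We have $\win(p)=z$ when $E_{z'}>\tau p(z')$ for all $z'\neq z$. Thus
\begin{align*}
\Pr\{\win(p)=z,\ \tau\in dt\}&=p(z)e^{-tp(z)}\,e^{-t(1-p(z))}dt\\
&=p(z)e^{-t}dt.
\end{align*}
This proves the first claim and shows that $\tau$ has mean one given $\win(p)=z$. Given also $\tau=t$, each $E_{z'}$ with $z'\neq z$ is $tp(z')$ plus an exponential variable of mean one. For $z'$ to beat $z$ under $q$ we need $E_{z'}\leq tp(z)q(z')/q(z)$, which then has probability at most $tp(z)q(z')/q(z)$. Sum over $z'$ and average over $t$. \qed

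\medskip
\textbf{Proof of Achievability:}

The pair $(0,0)$ is achievable. Any other point of $\mc C$ is a limit of points of $\mc C$ with $R_c>0$, since rate can be moved from $R_1$ to $R_c$ in \eqref{eq:abc}. So assume $R_c>0$, and take the law given by part~1 of Proposition~\ref{prop}. Then $\gamma\geq R_1\geq0$, and either $V$ is constant or $0<\beta<\alpha$. For small $\delta\in(0,1)$ we therefore have $0\leq(1+\delta)\beta\leq(1-\delta)\alpha$. Set
\begin{equation*}
L=2^{\lfloor n(1-\delta)\alpha\rfloor},\quad
K=2^{\lfloor n(1+\delta)\beta\rfloor},\quad
M=2^{\lfloor n(1-\delta)\gamma\rfloor},
\end{equation*}
and identify $[L]$ with $[K]\times[L/K]$.

We use $B+1$ blocks of length $n$. Block $i\leq B$ carries fresh data $w_i\in[L/K]$ and $m_i\in[M]$. Of the bits of $m_i$, $\lfloor n(1-\delta)R_1\rfloor$ belong to $W_1$. Its other bits, and all bits of $w_i$, belong to $W_c$. Put $w_{B+1}=m_{B+1}=1$. As $n\to\infty$, and then $B\to\infty$ and $\delta\to0$, the rates tend to $(\alpha-\beta+\gamma-R_1,\,R_1)$, which dominates $(R_c,R_1)$. It remains to show that the error probability vanishes as $n\to\infty$ for fixed $B$ and $\delta$.

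\textbf{Codebook Generation:} For each block, draw independent clocks on the three sets
\begin{equation*}
\mc X_2^n\times[L],\qquad\mc V^n\times[K],\qquad\mc U^n\times[M],
\end{equation*}
one set per layer, and an independent random seed for Encoder~1. In block $i$, layer $j$ is encoded with the pmf $p_j$ below and decoded with the pmf $q_j$. Boldface letters are sequences of that block, and $P$ is the $n$-fold product of the chosen law.
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{2.5pt}
\small
\begin{array}{c|c|l|l}
j&\text{point}&p_j&q_j\\\hline
1&(\dv x_2,l)&P(\dv x_2)\,1\{l=l_i\}&P(\dv x_2|\dv y)/L\\
2&(\dv v,k)&P(\dv v|\dv x_2,\dv s)/K&P(\dv v|\dv x_2,\dv y)\,1\{k=k_i\}\\
3&(\dv u,m)&P(\dv u|\dv v,\dv x_2,\dv s)\,1\{m=m_i\}&P(\dv u|\dv v,\dv x_2,\dv y)/M
\end{array}
\end{equation*}

\textbf{Encoding:} Let $k_0=1$. In block $i$, put $l_i=(k_{i-1},w_i)$ and compute in turn
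\begin{gather*}
(\dv x_2,l_i)=\win(p_1),\qquad(\dv v,k_i)=\win(p_2),\\
(\dv u,m_i)=\win(p_3).
\end{gather*}
Encoder~2 performs the first step before the block and sends $\dv x_2$. It performs the second step after the block, when it knows $\dv s$, and so has $k_i$ in time for block $i+1$. It thus uses only $W_c$ and past states. Encoder~1 performs all three steps before the block. It then uses the seed to draw $\dv x_1$ from $P(\dv x_1|\dv u,\dv v,\dv x_2,\dv s)$, and sends it.

\textbf{Decoding:} For $i=1,\hdots,B+1$, the decoder does the following when block $i$ ends, with its estimates in place of the true values. Steps (b) and (c) are omitted for $i=1$.

\noindent\underline{\textit{Step (a):}} It computes $\win(q_1)$ for block $i$. This gives $\dv x_2$ of that block, $w_i$ and $k_{i-1}$.

\noindent\underline{\textit{Step (b):}} Knowing $k_{i-1}$, it computes $\win(q_2)$ for block $i-1$. This gives $\dv v$ of that block.

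\noindent\underline{\textit{Step (c):}} It computes $\win(q_3)$ for block $i-1$. This gives $m_{i-1}$.

If a pmf is undefined because of an earlier error, the output is arbitrary. A layer of rate zero needs no decoding. If $\alpha=0$, then $L=1$ and the decoder computes $\dv x_2$ as the encoders do. If $\beta=0$, then $V$ is constant. If $\gamma=0$, then $M=1$. Call the layers of positive rate \emph{active}.

\textbf{Error Analysis:} Form each $q_j$ from the true values. If $\win(q_j)=\win(p_j)$ for every active layer of every block, then by induction all decoding steps are correct.

Fix a block $i$ and condition on $(l_i,m_i)$, which is independent of the states, clocks and seed of this block. Applying the first claim of Lemma~\ref{lem:race} to the three layers in turn shows that $(\dv s,\dv u,\dv v,\dv x_1,\dv x_2,\dv y)$ has exactly the i.i.d. law $P$.

Now condition also on the values of these sequences and of $k_i$. This fixes the six pmfs and the three winners $z_j$. The conditioning event is the intersection of the three events $\{\win(p_j)=z_j\}$ with an event that concerns only the states, the seed and the channel noise. These four events involve independent sources of randomness. So the clocks of layer $j$ are conditioned only on $\win(p_j)=z_j$. By Lemma~\ref{lem:race}, that layer fails with conditional probability at most $\rho_j=p_j(z_j)/q_j(z_j)$, where
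\begin{gather*}
\rho_1=\frac{L\,P(\dv x_2)}{P(\dv x_2|\dv y)},\qquad
\rho_2=\frac{P(\dv v|\dv x_2,\dv s)}{K\,P(\dv v|\dv x_2,\dv y)},\\
\rho_3=\frac{M\,P(\dv u|\dv v,\dv x_2,\dv s)}{P(\dv u|\dv v,\dv x_2,\dv y)}.
\end{gather*}
By the law of large numbers, $\frac1n\log\rho_j$ converges in probability to $-\delta\alpha$, $-\delta\beta$ and $-\delta\gamma$ for $j=1,2,3$, respectively. The error probability, averaged over the codebooks, is therefore at most
\begin{equation*}
(B+1)\sum_{j\ \text{active}}\mathbb E\min\{1,\rho_j\}\longrightarrow0.
\end{equation*}
Some realization of the clocks and seeds does at least as well, and it is a code in the sense of Definition~\ref{def:code}. \qed

\medskip
\textbf{Proof of the Converse:}

Take an $(M_c,M_1,n,\epsilon)$ code with $\epsilon\leq1/2$ and rates at least $R_c$ and $R_1$. Put $Z_t=(S^{t-1},Y_{t+1}^n)$. Let $T$ be uniform on $[n]$ and independent of everything else, and set
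\begin{gather*}
V=(T,W_c,Z_T),\qquad U=W_1,\\
(S,X_1,X_2,Y)=(S_T,X_{1,T},X_{2,T},Y_T).
\end{gather*}
Since $X_{2,t}$ is a function of $(W_c,S^{t-1})$, the variable $X_2$ is a function of $V$ and is independent of $S\sim Q_S$. Since the channel is memoryless and has no feedback, the law of $Y$ given $(S,U,V,X_1,X_2)$ is that of the channel. So the joint law is in $\mc P$.

For $A=W_c$ and for $A=(W_c,W_1)$, the following sum telescopes:
\begin{align*}
&\sum_{t=1}^n\big[H(S_t|A,Z_t)-H(Y_t|A,Z_t)\big]\\
&\qquad=\sum_{t=1}^n\big[H(S^t,Y_{t+1}^n|A)-H(S^{t-1},Y_t^n|A)\big]\\
&\qquad=H(S^n|A)-H(Y^n|A).
\end{align*}
As $H(S^n|A)=nH(S)$, the two cases read
\begin{align}
n\big[H(S|V)-H(Y|V)\big]&=nH(S)-H(Y^n|W_c),\label{eq:t1}\\
n\big[H(S|U,V)-H(Y|U,V)\big]&=nH(S)-H(Y^n|W_c,W_1).\label{eq:t2}
\end{align}
Subtracting \eqref{eq:t1} from \eqref{eq:t2} gives $n\gamma=I(W_1;Y^n|W_c)$. From \eqref{eq:t2} and $nH(Y)\geq H(Y^n)$,
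\begin{align*}
n\big[I(U,V;Y)-I(U,V;S)\big]&=nH(Y)-H(Y^n|W_c,W_1)\\
&\geq I(W_c,W_1;Y^n).
\end{align*}
Recalling that $X_2$ is a function of $V$, we conclude that
\begin{equation*}
\tfrac1n\big(I(W_c;Y^n),\ I(W_1;Y^n|W_c)\big)\in\mc C.
\end{equation*}
By Fano's inequality, these two coordinates are at least $(1-\epsilon)R_c-h(\epsilon)$ and $(1-\epsilon)R_1-h(\epsilon)$, where $h$ is the binary entropy function. The set $\mc C$ is closed, and lowering a coordinate within $\mathbb R_+^2$ does not leave it. Letting $\epsilon\to0$ shows that $\mc C$ contains every achievable pair, and hence every limit of such pairs. \qed

\begin{remark}\label{rem:countable}
Suppose that $\mc Y$ is countable. The proofs of Proposition~\ref{prop} and of achievability apply as written, because all the mutual informations in them remain finite and continuous. In the converse, first merge all but finitely many output letters into one. For a given code, this can be done with an arbitrarily small increase in the error probability. The argument above then gives finitely valued $U$ and $V$, and restoring the original $Y$ can only increase the two bounds in \eqref{eq:region}.
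\end{remark}

\subsection{Wyner-Ziv Binning With Forward Decoding is Optimal}

The scheme just analyzed also proves \cite[Theorem~2]{ZPS12a}, and it shows that the backward order used there can be dropped.

\begin{theorem}\label{thm:forward}
For the discrete memoryless MAC of Section~\ref{secII}, every point of $\mc C$ can be approached with Wyner-Ziv binning of the state description, unique recovery of that description, and successive forward decoding with a delay of one block.
\end{theorem}

\textbf{Proof:} Only the binning remains to be identified. Let $\kappa(\dv v)$ be the $k\in[K]$ for which the clock of $(\dv v,k)$ is smallest. The values $\kappa(\dv v)$ are independent and uniform, so they partition $\mc V^n$ into $K$ random bins. As $p_2$ does not depend on $k$, its winner satisfies $k_i=\kappa(\dv v)$. The encoders thus send the bin index of $\dv v$, and Step~(b) recovers $\dv v$ from this index and the side information $(\dv x_2,\dv y)$. \qed

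\subsection{Unique Decoding Needs No Larger Alphabets}

In \cite[Theorem~3]{ZPS12a}, unique decoding adds the constraint
\begin{equation}\label{eq:extra}
I(V,X_2;Y)-I(V,X_2;S)\geq0.
\end{equation}
It is shown there, through the converse, that the constraint leaves the region unchanged when $|\mc V|$ may be as large as $|\mc S||\mc X_1||\mc X_2|+2$ and $|\mc U|$ may be $|\mc S||\mc X_1||\mc X_2|$ times this number. Proposition~\ref{prop} gives the conclusion directly, with smaller alphabets.

\begin{theorem}\label{thm:alphabets}
The set $\mc C$ is unchanged if the laws in its definition are required to satisfy \eqref{eq:extra} and
\begin{equation*}
|\mc V|\leq|\mc S||\mc X_1|+1,\qquad|\mc U|\leq|\mc S||\mc X_1|.
\end{equation*}
\end{theorem}

\textbf{Proof:} The left side of \eqref{eq:extra} is $\alpha-\beta$. It is nonnegative in both cases of part~1 of Proposition~\ref{prop}. Part~2 then reduces the alphabets while preserving $\alpha-\beta$ and \eqref{eq:abc}. \qed

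\end{document}
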